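\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\nsum}{\textnormal{sum}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
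\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Tensor Robust Principal Component Analysis:\\ Exact recovery up to the optimal CP-rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to a constant factor, how many random rank-one terms can be separated from gross errors by tensor Robust Principal Component Analysis (RPCA) with the atomic norm. Let a $d\times d\times d$ tensor be a sum of $R$ such terms, and let an adversary change a randomly located fraction $\rho<1/2$ of its entries. We prove exact recovery whenever $R+\log^4 d\le c(1-2\rho)^2d^2$. If the errors have random signs, every $\rho<1$ is allowed and $1-\rho$ replaces $1-2\rho$. Earlier guarantees for this program need a Tucker-rank below the side length, and so require $R<d$.

We also prove a matching converse: for equally weighted terms, recovery fails for every regularization parameter once $R$ exceeds a larger constant multiple of the same quantity. For random factors, this answers a question of Driggs, Becker, and Boyd-Graber.
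\end{abstract}

\section{Introduction}

Tensors are a standard model for multiway data, in large part because their rank-one components remain identifiable when they outnumber the side lengths. A $d\times d\times d$ tensor with $R$ components has about $3Rd$ parameters, so it is redundant until $R$ is of order $d^2$. It is natural to ask whether all of this redundancy can be used to correct errors.

For matrices, Robust Principal Component Analysis (RPCA) removes gross errors from low-rank data by convex optimization \cite{RPCA}. Several tensor versions exist \cite{AJSN,DBB,SNN,Tubal}. We study the one analyzed by Driggs, Becker, and Boyd-Graber \cite{DBB}. Given $\Z=\X+\S$, it solves
\begin{equation}\label{RPCA}
\min_{\X',\S'}\quad \|\X'\|_*+\lambda\|\S'\|_{\nsum}\qquad\text{subject to}\qquad \X'+\S'=\Z,
\end{equation}
where $\|\cdot\|_*$ is the tensor atomic norm. Their main theorem gives exact recovery from a small constant fraction of errors when the Tucker-rank is $O(d/\sqrt{\log d})$. Their experiments succeed even when the CP-rank exceeds $d$, and they ask for guarantees in terms of the CP-rank.

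We give such a guarantee for the random factor directions used in those experiments. It reaches $R$ of order $d^2$ with no logarithmic loss, it covers every error rate below $1/2$, and its dependence on the error rate is optimal. As in \cite{DBB}, the guarantee concerns the minimizer of \eqref{RPCA}. The atomic norm is NP-hard to compute in general \cite{FL}, and we make no claim about running time.

Section \ref{sec:prelim} fixes notation and collects the results we quote. Section \ref{sec:main} states our theorems and compares them with earlier work. Section \ref{sec:proof} proves the recovery guarantee, and Section \ref{sec:converse} proves the converse. The appendices contain a sampling reduction and several estimates for Gaussian matrices.

\section{Tensor Preliminaries}\label{sec:prelim}

We work in $\R^{d_1\times d_2\times d_3}$ and put $N=d_1d_2d_3$ and $D=d_1+d_2+d_3$. A single letter $i$ indexes entries. A \emph{fiber} is obtained by fixing two indices, and a \emph{slice} by fixing one. For a set $\Omega$ of entries, $\PP_\Omega$ is the coordinate projection. For matrices $x,y,z$ with columns $x_r,y_r,z_r$, we write $\llbracket x,y,z\rrbracket=\sum_r x_r\otimes y_r\otimes z_r$. The Khatri-Rao product $y\odot z$ has columns $y_r\otimes z_r$. We view a tensor as a trilinear form, so that $\Y(\cdot,v,w)$ is a vector and $\Y(v,\cdot,\cdot)$ is a matrix. The letter $C$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants.

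\subsection{Norms for Tensors}

The norms $\|\cdot\|_{\nsum}$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the entrywise $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. An unmarked norm is the Euclidean norm of a vector, the operator norm of a linear map, or the spectral norm of a tensor,
\[
\|\Y\|=\max_{\|x^1\|=\|x^2\|=\|x^3\|=1}\Y(x^1,x^2,x^3).
\]
The atomic norm $\|\X\|_*$ is the least value of $\sum_r|\gamma_r|$ over all expansions of $\X$ into unit rank-one tensors with weights $\gamma_r$. It is dual to the spectral norm, so
\[
\partial\|\X\|_*=\{\Y:\|\Y\|\le1,\ \ip{\Y}{\X}=\|\X\|_*\}.
\]

\subsection{Coherence}

The following notions are used only to compare with \cite{DBB}. Let $P_k$ project onto the span of the mode-$k$ fibers of $\X$, and let $r_k$ be its rank. The triple $(r_1,r_2,r_3)$ is the Tucker-rank. Set
\[
\bar r^2=\frac{r_1r_2d_3+r_1r_3d_2+r_2r_3d_1}{D},\qquad
\mu(\X)=\max_{k,j}\frac{d_k}{r_k}\|P_ke_j\|^2,\qquad
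\alpha(\X)=\sqrt{N/\bar r}\,\|\W\|_{\max},
\]
where $\W\in\partial\|\X\|_*$ lies in the range of $P_1\otimes P_2\otimes P_3$. Let $\PP_\X$ be the sum of $P_1\otimes P_2\otimes P_3$ and the three projections obtained from it by replacing one $P_k$ with $I-P_k$. Lemmas 1 and 2 of \cite{YZ} state that
\begin{equation}\label{eq:YZ}
\W+(I-\PP_\X)\V\in\partial\|\X\|_*\ \text{ if }\|\V\|\le\tfrac12,
\qquad
\max_i\|\PP_\X e_i\|_F^2\le\frac{\mu(\X)^2\bar r^2D}{N}.
\end{equation}

\subsection{Gaussian Inequalities}

For a random variable $Z\ge0$, write $\E_pZ=(\E Z^p)^{1/p}$. Markov's inequality gives $Z\le e\,\E_pZ$ outside an event of probability $e^{-p}$. For a family of at most $e^p$ variables, $\E_p\max_jZ_j\le e\max_j\E_pZ_j$. Throughout, $\G$ is a tensor of independent standard Gaussians. We use the following facts for $p\ge1$.

\begin{itemize}
\item[(G1)] The Maurey--Pisier inequality \cite[Thm.~2.2]{Pisier}. Let $\omega,\omega'$ be independent standard Gaussian vectors. Let $f$ be integrable and locally Lipschitz, with Jacobian $\nabla f$ and values in a finite-dimensional space with a seminorm $|\cdot|$. Then $\E_p|f(\omega)-\E f|\le\frac\pi2\E_p|\nabla f(\omega)\omega'|$.
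\item[(G2)] If $\zeta$ is a centered Gaussian vector, then $\E_p|\zeta|$ is nondecreasing in its covariance. This follows from Jensen's inequality.
\item[(G3)] If $G$ is a standard Gaussian matrix with $d$ rows and $M$ is fixed, then $\E_p\|GM\|\lesssim\|M\|_F+\sqrt{d+p}\,\|M\|$. Also $\E_p\|\G\|\lesssim\sqrt{D+p}$. These follow from Gaussian concentration together with Chevet's inequality and a net argument, respectively \cite{LT}.
\item[(G4)] If $\Sigma\subset[d]^3$ has at most $a$ points in every fiber, then $\E_p\|\PP_\Sigma\G\|\lesssim\sqrt a+\log^2d+\sqrt p$ \cite[Thm.~1.1 and Rem.~1.3]{Boe}.
\end{itemize}

\section{Main Result}\label{sec:main}

The support $\Omega$ of $\S$ is uniform among sets of cardinality $m$, where $0<m<N$, and is independent of $\X$. Put $\rho=m/N$. We consider two error models, each with a margin $\epsilon$.
\begin{itemize}
\item[(A)] \emph{Arbitrary errors.} Here $\rho<1/2$ and $\epsilon=1-2\rho$. The nonzero entries of $\S$ may be chosen after seeing $\X$ and $\Omega$.
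\item[(B)] \emph{Random signs.} Here $\rho<1$ and $\epsilon=1-\rho$. The signs on $\Omega$ are independent fair signs, independent of $\X$. The magnitudes are arbitrary.
\end{itemize}
\emph{Exact recovery} is the event that $(\X,\S)$ is the unique minimizer of \eqref{RPCA} for every $\S$ that the model allows. For an absolute constant $\lambda_0\in(0,1)$, we use any parameter in the range
\begin{equation}\label{eq:lambda}
\lambda_0D^{-1/2}\le\lambda\le\lambda_0\sqrt{\log(e/\rho)}\,D^{-1/2}.
\end{equation}
The left endpoint depends on neither the rank nor $\rho$. When $\rho$ is below a small constant, the range contains the choice $\lambda=D^{-1/2}$ of \cite{DBB}.

For our main result, $d_1=d_2=d_3=d$ and
\begin{equation}\label{eq:model}
\X=\sum_{r=1}^R\gamma_r\A_r,\qquad \A_r=u_r^1\otimes u_r^2\otimes u_r^3,
\end{equation}
where the $u_r^k$ are independent and uniform on the unit sphere of $\R^d$. The weights $\gamma_r>0$ are fixed, with no restriction on their ratios.

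\begin{theorem}\label{main}
There is an absolute constant $\theta_0>0$ with the following property. Let $\X$ follow \eqref{eq:model}, let the errors follow (A) or (B), and let $\lambda$ satisfy \eqref{eq:lambda}. Then exact recovery holds with probability at least $1-Cd^{-10}$, provided that
\begin{equation}\label{eq:main}
R+\log^4d\le\theta_0\,\epsilon^2d^2 .
\end{equation}
\end{theorem}

No choice of $\lambda$ does better by more than a constant factor.

\begin{theorem}\label{converse}
There is an absolute constant $\theta_1$ with the following property. Let $\X$ follow \eqref{eq:model} with all $\gamma_r=1$, let the errors follow (A) or (B), and suppose $R\ge\theta_1\epsilon^2d^2$. With probability at least $1-Cd^{-1/2}-2^{-m}$, there is an allowed $\S$ such that $(\X,\S)$ is not a minimizer of \eqref{RPCA} for any $\lambda>0$.
\end{theorem}

Thus, whenever $\epsilon\ge C\log^2d/d$, the largest recoverable number of terms has order
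\[
(1-2\rho)^2d^2\ \text{ for arbitrary errors},\qquad (1-\rho)^2d^2\ \text{ for random signs}.
\]
For example, a tensor with $R=d$ terms already has full Tucker-rank. It is still recovered when all but a fraction $Cd^{-1/2}$ of its entries carry errors with random signs.

The closest earlier result is the following.

\begin{theorem}[Thm.~1 in \cite{DBB}]\label{thm:DBB}
Let $\mu(\X)\le\mu_0$ and $\alpha(\X)\le\alpha_0$. There are positive constants $c,\rho_r,\rho_s$ such that \eqref{RPCA} with $\lambda=D^{-1/2}$ recovers $(\X,\S)$ with probability $1-D^{-1-c}$ if
\[
\alpha_0^4\mu_0^2\,\bar r^2\log(N-m)\le\rho_r^2\,\frac{N-m}{D}\qquad\text{and}\qquad\rho\le\rho_s .
\]
\end{theorem}

The tensor \eqref{eq:model} has $\bar r=\min(R,d)$ almost surely. Even with coherences of constant order, Theorem \ref{thm:DBB} therefore stops at $R\lesssim d/\sqrt{\log d}$, while Theorem \ref{main} continues to order $d^2$. Theorem \ref{thm:DBB} does apply to deterministic tensors. The first step of our proof, Lemma \ref{lem:cert}, covers that setting as well, and has the following consequence.

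\begin{corollary}\label{cor:tucker}
Let $\X\in\R^{d_1\times d_2\times d_3}$ satisfy $\mu(\X)\le\mu_0$ and $\alpha(\X)\le\alpha_0$. Under (A) or (B), with $\lambda$ as in \eqref{eq:lambda}, exact recovery holds with probability at least $1-CD^{-10}$ if
\[
\alpha_0^2\,\bar r+\mu_0^2\,\bar r^2\log D\le\theta_0\,\epsilon^2N/D .
\]
\end{corollary}

For $\alpha_0\ge1$ this contains Theorem \ref{thm:DBB}, up to the values of the constants. We record it to show that our method loses nothing at low Tucker-rank.

Guan, Jiang, and Li \cite{GJL} extend the analysis of \eqref{RPCA} to all orders and relax some conditions of \cite{DBB}. They also work with the spans of the fibers, and these spans are all of $\R^d$ once $R\ge d$. The guarantees based on matricization \cite{SNN}, tubal rank \cite{Tubal}, and orthogonal CP-decompositions \cite{AJSN} likewise need a rank of at most $d$. For matrices, error rates close to one with random signs are treated in \cite{CJSC,Ganesh}.

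Above the side length, Kivva and Potechin \cite{KP} prove that \eqref{eq:model} is an atomic decomposition, and can be completed from random entries, for $R\le d^{3/2}/\operatorname{polylog}(d)$. Their methods run in polynomial time, but they treat missing entries rather than errors in unknown positions. We know of no earlier guarantee for \eqref{RPCA} at full Tucker-rank.

\section{Proof of Theorem \ref{main}}\label{sec:proof}

We first reduce exact recovery to finding a subgradient of the atomic norm that is entrywise close to a small Gaussian tensor. This certificate involves neither $\Omega$ nor $\S$. It is an entrywise analogue of the Euclidean distance from a Gaussian vector to the cone of subgradients, which is used for Gaussian measurements in \cite{CRPW}.

\begin{lemma}\label{lem:cert}
There is an absolute constant $\kappa_0\in(0,1)$ with the following property. Fix any tensor $\X$, any $t>0$, and $0<\lambda\le\kappa_0t\sqrt{\log(e/\rho)}$. Let $\delta$ be the probability that no $\Y\in\partial\|\X\|_*$ satisfies $\|\Y-t\G\|_{\max}\le\lambda\epsilon/2$. Under (A) or (B), exact recovery holds with probability at least $1-C\delta$.
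\end{lemma}

\begin{proof}
Let $\K_1$ be the set of tensors within $\lambda\epsilon/2$ of $\partial\|\X\|_*$ in the max norm, and let $\K=\K_1\cap(-\K_1)$. These sets are compact and convex, so $\delta>0$. We may assume that $2\delta=e^{-p}$ with $p\ge1$. Then $\mathbb P(t\G\notin\K)\le e^{-p}$. In particular, $\K$ is the unit ball of a norm $\|\cdot\|_\K$. Its dual norm $\nu(\Delta)=\max_{\V\in\K}\ip{\V}{\Delta}$ satisfies
\begin{equation}\label{eq:nu}
\nu(\Delta)\le\|\X+\Delta\|_*-\|\X\|_*+\tfrac{\lambda\epsilon}{2}\|\Delta\|_{\nsum}.
\end{equation}

For each $\Delta$, the Gaussian variable $t\ip{\G}{\Delta}$ exceeds $\nu(\Delta)$ in absolute value with probability at most $e^{-p}$. Hence $\nu(\Delta)\gtrsim t\sqrt p\,\|\Delta\|_F$. The function $\G\mapsto\|t\G\|_\K$ is therefore $Cp^{-1/2}$-Lipschitz. Its median is at most one, so Gaussian concentration gives $\E_p\|\G\|_\K\lesssim1/t$.

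Suppose for now that the indicators $\chi_i$ of $\Omega$ are independent with mean $\rho$. Let $\xi_i=\varepsilon_i\chi_i$ with independent fair signs $\varepsilon_i$; in model (B), take $\xi=\sgn(\S)$. Choose $z$ with $\mathbb P(|\G_i|>z)=\rho$. The tensor $\xi'$ with entries $\sgn(\G_i)1_{\{|\G_i|>z\}}$ has the law of $\xi$. Moreover $\E[\G\mid\xi']=a\xi'$, where $a\ge\max(z,\sqrt{2/\pi})\gtrsim\sqrt{\log(e/\rho)}$. By Jensen's inequality,
\[
\lambda\,\E_p\|\xi\|_\K\le(\lambda/a)\,\E_p\|\G\|_\K\lesssim\kappa_0 .
\]
Define
\[
\Xi=\sup_{\nu(\Delta)\le1}\Big|\sum_i(\chi_i-\rho)|\Delta_i|\Big|.
\]
Symmetrization replaces $\chi_i-\rho$ by $\varepsilon_i\chi_i$ at the cost of a factor two. The contraction principle \cite[Thm.~4.12]{LT} then replaces $|\Delta_i|$ by $\Delta_i$ at the cost of another factor two. Thus $\E_p\Xi\le4\E_p\|\xi\|_\K$. If $\kappa_0$ is small, then $\lambda(2\Xi+\|\xi\|_\K)\le1$ with probability at least $1-e^{-p}$.

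Every allowed $\S$ satisfies $\|\S-\Delta\|_{\nsum}-\|\S\|_{\nsum}\ge\ell(\Delta)$, where
\[
\ell(\Delta)=\sum_i(1-2\chi_i)|\Delta_i|\ \text{ in (A)},\qquad
\ell(\Delta)=\sum_i(1-\chi_i)|\Delta_i|-\ip{\xi}{\Delta}\ \text{ in (B)}.
\]
On the event above, in both models,
\begin{equation}\label{eq:ell}
\lambda\ell(\Delta)\ge\lambda\epsilon\|\Delta\|_{\nsum}-\nu(\Delta)\qquad\text{for all }\Delta .
\end{equation}
Appendix \ref{app:unif} shows that \eqref{eq:ell} fails with probability at most $2e^{-p}$ when $\Omega$ is uniform of cardinality $m$. By \eqref{eq:nu} and \eqref{eq:ell}, the objective at $(\X+\Delta,\S-\Delta)$ exceeds the objective at $(\X,\S)$ by at least $\frac{\lambda\epsilon}{2}\|\Delta\|_{\nsum}$.
\end{proof}

We apply the lemma with $t=t_0D^{-1/2}$ and $\lambda_0=\kappa_0t_0$, where $t_0\le1$ is a small absolute constant.

\begin{proof}[Proof of Corollary \ref{cor:tucker}]
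By (G3), $\|t\G\|\le1/2$ with probability at least $1-e^{-D}$. In that case $\Y=\W+t(I-\PP_\X)\G$ is a subgradient by \eqref{eq:YZ}. The second part of \eqref{eq:YZ} and a union bound give, with probability at least $1-D^{-10}$,
\[
\|\Y-t\G\|_{\max}\le\|\W\|_{\max}+t\|\PP_\X\G\|_{\max}
\lesssim N^{-1/2}\big(\alpha_0\sqrt{\bar r}+\mu_0\bar r\sqrt{\log D}\big).
\]
The left side is then at most $\lambda\epsilon/2$ if $\theta_0$ is small.
\end{proof}

From now on $\X$ follows \eqref{eq:model}. Let $u^k$ be the matrix with columns $u^k_r$. The triple $u=(u^1,u^2,u^3)$ lies in the Euclidean space $\mathbb H=(\R^{d\times R})^3$. For $h\in\mathbb H$, define
\[
Jh=\sum_rJ_rh_r,\qquad
J_rh_r=h_r^1\otimes u_r^2\otimes u_r^3+u_r^1\otimes h_r^2\otimes u_r^3+u_r^1\otimes u_r^2\otimes h_r^3 .
\]
The adjoint is given by $(J^*\Y)^1_r=\Y(\cdot,u_r^2,u_r^3)$, and similarly in the other modes. Put $\W_0=\sum_r\A_r$. We will construct a tensor $\Y$ with
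\begin{equation}\label{conds}
\begin{cases}
(a)\quad J^*\Y=u,\\
(b)\quad \|\Y-\W_0\|\le1/25,\\
(c)\quad \|\Y-t\G\|_{\max}\le\lambda\epsilon/2 .
\end{cases}
\end{equation}
Condition (a) is the interpolation system of \cite{KP,LPST}. Section \ref{sec:spec} shows that (a) and (b) make $\Y$ a subgradient, so that Lemma \ref{lem:cert} applies.

We solve (a) by an iteration that clips large entries. Each iterate depends on all the random factors. To handle this dependence, we control the derivative of each iterate with respect to the underlying randomness.

We assume below that $d$ exceeds a large constant and that $R\le2d^2$, and we set
\[
\beta=\frac{\sqrt R}{d}+d^{-1/8},\quad R_*=R+\log^4d,\quad n=\lceil3\log d\rceil,\quad p=\lceil10\log d\rceil,\quad q=(8n+4)p .
\]
Condition \eqref{eq:main} forces $d\ge\theta_0^{-1/2}$. Taking $\theta_0$ small therefore makes $d$ as large, and $\beta$ as small, as we need.

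\subsection{Decoupling Functions of the Factors}

Write $u_r^k=g_r^k/\|g_r^k\|$, where $\omega=((g_r^k)_{r,k},\G)$ is a standard Gaussian vector. All functions of $\omega$ below are polynomially bounded, and are $C^1$ where no $g_r^k$ vanishes. Inequality (G1) holds for them: its proof integrates along the arc $\omega\sin\vartheta+\omega'\cos\vartheta$, which almost surely avoids the singular set. For $1\le s\le q$, write
\[
\M_sZ=\E_{q/s}Z,\qquad [f]_s=\sqrt d\;\M_s\|\nabla f\| .
\]
Both quantities are nonincreasing in $s$. H\"older's inequality reads $\M_{s+s'}(ZZ')\le\M_sZ\cdot\M_{s'}Z'$. Since $\|\nabla u\|=\max_{r,k}\|g_r^k\|^{-1}$ and $\log(3R)\le q\le d/2$, we have $[u]_1\lesssim1$.

\begin{lemma}\label{lem:dec}
Let $\Psi$ be a multilinear map of $j\le4$ arguments, with values in a finite-dimensional space with a seminorm $|\cdot|$. Let $f_1,\dots,f_j$ be functions of $\omega$. Suppose that $\Psi$ has mean zero whenever a nonempty set of its arguments is filled with the corresponding $f_l$ and the others are held constant. If $s_l\ge1$ and $s=1+\sum_ls_l\le q$, then
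\[
\M_s|\Psi(f_1,\dots,f_j)|\lesssim\prod_l[f_l]_{s_l}\cdot\E_q|\Psi(G_1,\dots,G_j)|,
\]
where the $G_l$ are independent arrays of independent $N(0,1/d)$ entries.
\end{lemma}

\begin{proof}
We induct on $j$, the case $j=0$ being trivial. By (G1) and the product rule, the left side is at most
\[
\frac\pi2\sum_l\M_s|\Psi(f_1,\dots,\nabla f_l\,\omega',\dots,f_j)| .
\]
Given $\omega$, the vector $\nabla f_l\,\omega'$ is Gaussian with covariance at most $\|\nabla f_l\|^2I$. By (G2), we may replace it with $\sqrt d\,\|\nabla f_l\|G_l$, where $G_l$ is independent of $\omega$. H\"older's inequality bounds the $l$th term by
\[
[f_l]_{s_l}\,\M_{s-s_l}|\Psi(f_1,\dots,G_l,\dots,f_j)|.
\]
Condition on $G_l$ and apply the induction hypothesis. Then integrate over $G_l$, using $q/(s-s_l)\le q$.
\end{proof}

The mean-zero hypothesis will come from sign symmetries. The law of $\omega$ is preserved by the \emph{global flip} $\omega\mapsto-\omega$. It is also preserved by each \emph{local flip}, which negates two of $g_r^1,g_r^2,g_r^3$ for a single $r$.

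A \emph{factor field of mode $k$} is a function of $\omega$ with values in $\R^{d\times R}$ whose columns transform under all these flips exactly as the columns of $u^k$ do. A \emph{tensor field} is a tensor-valued function that is odd under the global flip and invariant under local flips. The operator $J$ maps triples of factor fields of modes $1,2,3$ to tensor fields, and $J^*$ does the reverse.

We need three more quantities. Let $\phi(\V)$ be the largest Euclidean norm of a fiber of $\V$. For $K\ge1$, let $\Lambda_K(y,z)$ be the largest operator norm of a submatrix of $y\odot z$ with at most $d^2/K^2$ rows. Finally, define a six-linear form on $d\times R$ matrices by
\[
\B(x,y,z;x',y',z')=\sum_{r\ne r'}\ip{x_r}{x'_{r'}}\ip{y_r}{y'_{r'}}\ip{z_r}{z'_{r'}} .
\]
Its slots have modes $1,2,3;1,2,3$. Filling any four slots with $f_1,\dots,f_4$ leaves a bilinear form. We write $\|\B_{f_1,\dots,f_4}\|$ for its norm with respect to the Frobenius norms of the two free arguments.

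\begin{lemma}\label{lem:est}
In each statement below, let $s=1+\sum_ls_l\le q$ and $L=\prod_l[f_l]_{s_l}$, where $l$ ranges over the fields that appear.
\begin{enumerate}
\item[(i)] For a factor field, $\M_s\max_r\|(f_1)_r\|\lesssim L$. For a tensor field, $\M_s\|f_1\|\lesssim L$.
\item[(ii)] For two factor fields of different modes, $\M_s\|f_1\odot f_2\|\lesssim L$ and $\M_s\Lambda_K(f_1,f_2)\lesssim(K^{-1/2}+\beta)L$.
\item[(iii)] For factor fields of modes $1,2,3$, $\M_s\phi(\llbracket f_1,f_2,f_3\rrbracket)\lesssim L\sqrt{R_*}/d$.
\item[(iv)] For four factor fields placed in slots of matching modes, $\M_s\|\B_{f_1,\dots,f_4}\|\lesssim\beta L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each quantity is a seminorm of a multilinear expression, so we check the hypothesis of Lemma \ref{lem:dec}. If an odd number of arguments are fields, the global flip shows that the mean is zero.

If two or four arguments are fields, consider a single summand, indexed by $r$ or by a pair $r\ne r'$. One of its indices carries exactly one or two field columns, and these have distinct modes. At that index, flip one mode that carries a field column and one that does not. This negates the summand, so its mean is zero.

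It remains to prove the four bounds for independent Gaussian arguments. We do this in Appendix \ref{app:gauss}.
\end{proof}

\subsection{Constructing $\Y$}

Let $\mathbb H_0$ be the subspace of those $h\in\mathbb H$ for which, for every $r$, the number $\ip{h_r^k}{u_r^k}$ does not depend on $k$. It contains $u$ and the range of $J^*$. Define
\[
(\Pi h)_r^k=h_r^k-\tfrac23\ip{h_r^k}{u_r^k}u_r^k,\qquad O=J^*J-\bigoplus_rJ_r^*J_r .
\]
Then $\|\Pi\|\le1$ and $J\Pi u=\W_0$. If $h_r^k=au_r^k+v^k$ with $v^k\perp u_r^k$, then $J_r(\Pi h)_r=a\A_r+J_rv$, and $J_r^*$ maps this tensor back to $h_r$. Hence
\begin{equation}\label{eq:gram}
J^*J\Pi h=h+O\Pi h\qquad(h\in\mathbb H_0).
\end{equation}
For $\zeta,h\in\mathbb H$, the number $\ip{\zeta}{Oh}$ is a sum of nine values of $\B$. Each has a component of $\zeta$ in one of the first three slots, a component of $h$ in one of the last three, and components of $u$ elsewhere. Lemma \ref{lem:est}(iv) therefore gives
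\begin{equation}\label{eq:O}
\M_5\|O\|\lesssim\beta .
\end{equation}

Call $h$ \emph{admissible} if it is a triple of factor fields of modes $1,2,3$ with values in $\mathbb H_0$. The next lemma approximately solves $J^*\F=h$ by a tensor with small entries. Repeated truncation is the idea behind the algorithm of Lyubarskii and Vershynin for Kashin representations \cite{LV}. Here the truncation level varies with the fibers, and the quantity that contracts is the derivative of the residual.

\begin{lemma}\label{lem:step}
Let $h$ be admissible with $[h]_s\le L$, where $L>0$ and $s+8\le q$. Let $K\ge1$ and $\V=J\Pi h$. There is a tensor field $\F$ such that $h^+=h-J^*\F$ is admissible and
\begin{align*}
\M_{s+8}\|\V\|&\lesssim L, &
\M_{s+8}\|\F\|_{\max}&\lesssim KL\sqrt{R_*}\,d^{-3/2},\\
\M_{s+8}\|\V-\F\|&\lesssim(K^{-1/2}+\beta)L, &
[h^+]_{s+8}&\lesssim(K^{-1/2}+\beta)L .
\end{align*}
The implied constants do not depend on $K$ or $s$.
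\end{lemma}

\begin{proof}
\emph{Bounds on $\V$.} The components of $\tilde h=\Pi h$ are factor fields, and
\[
\|\nabla\tilde h\|\le\|\nabla h\|+2\max_{r,k}\|h_r^k\|\,\|\nabla u\|.
\]
By Lemma \ref{lem:est}(i), $[\tilde h]_{s+2}\lesssim L$. The tensor $\V$ is the sum of $\llbracket\tilde h^1,u^2,u^3\rrbracket$ and two similar terms. Differentiate each by the product rule, and use $\|\llbracket x,y,z\rrbracket\|_F\le\|x\|_F\|y\odot z\|$ with $x$ the differentiated factor. Parts (ii), (iii) and (i) of Lemma \ref{lem:est} give, respectively,
\begin{equation}\label{eq:V}
[\V]_{s+5}\lesssim L,\qquad \M_{s+5}\phi(\V)\lesssim L\sqrt{R_*}/d,\qquad \M_{s+6}\|\V\|\lesssim L .
\end{equation}

\emph{Clipping.} Fix an odd $C^1$ function $\psi$ with $\psi(x)=x$ on $[-1,1]$, $0\le\psi'\le1$, and $\psi'=0$ outside $[-2,2]$. Set
\[
\tau_i=\Big(\frac{L^2}{d^3}+\frac{K^2}{d}\sum_{\mathfrak f\ni i}\|\V_{\mathfrak f}\|^2\Big)^{1/2},\qquad
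\F_i=\tau_i\,\psi(\V_i/\tau_i),\qquad \EE=\V-\F,
\]
where the sum runs over the three fibers through $i$. Both $\F$ and $\EE$ are tensor fields, so $h^+$ is admissible. The bound on $\|\F\|_{\max}$ follows from $|\F_i|\le2\tau_i$ and \eqref{eq:V}.

Let $\Sigma=\{i:|\V_i|>\tau_i\}$. If $i\in\Sigma\cap\mathfrak f$, then $\V_i^2>K^2\|\V_{\mathfrak f}\|^2/d$. So, for every $\omega$, each fiber contains at most $d/K^2$ points of $\Sigma$.

Denote by a dot the derivative with respect to $\V$ in a direction $H$. With $x_i=\V_i/\tau_i$,
\[
\dot\EE_i=(1-\psi'(x_i))H_i+(x_i\psi'(x_i)-\psi(x_i))\dot\tau_i,\qquad
\dot\tau_i^2\le\frac{K^2}{d}\sum_{\mathfrak f\ni i}\|H_{\mathfrak f}\|^2 .
\]
The two coefficients vanish off $\Sigma$, and are bounded by $1$ and $2$. The fiber count gives $\sum_{i\in\Sigma}\dot\tau_i^2\le\sum_{\mathfrak f}\|H_{\mathfrak f}\|^2=3\|H\|_F^2$. By the chain rule,
\begin{equation}\label{eq:E}
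\nabla\EE=\PP_\Sigma\nabla\EE,\qquad\|\nabla\EE\|\le5\|\nabla\V\| .
\end{equation}

\emph{The spectral norm of $\EE$.} The tensor $\EE$ has mean zero. Given $\omega$, the Gaussian tensor $\nabla\EE\,\omega'$ has covariance at most $\|\nabla\EE\|^2\PP_\Sigma$. Apply (G1), and then (G2) and (G4) conditionally on $\omega$, to get
\begin{equation}\label{eq:Espec}
\M_{s+5}\|\EE\|\lesssim\big(\sqrt d/K+\log^2d\big)\,\M_{s+5}\|\nabla\EE\|\lesssim(K^{-1}+\beta)L .
\end{equation}

\emph{The residual.} By \eqref{eq:gram}, $h^+=-O\tilde h+J^*\EE$. For fixed $\zeta$, differentiate the nine values of $\B$ that make up $\ip{\zeta}{O\tilde h}$. In each of the resulting $45$ terms, one slot holds a component of $\zeta$, one holds the derivative of a field $f_0$, and four hold fields $f_1,\dots,f_4$. Exactly one of $f_0,\dots,f_4$ comes from $\tilde h$, and the rest come from $u$. Such a term contributes at most $\|\nabla f_0\|\,\|\B_{f_1,\dots,f_4}\|$ to $\|\nabla(O\tilde h)\|$. By Lemma \ref{lem:est}(iv) and H\"older's inequality,
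\[
[O\tilde h]_{s+7}\lesssim\beta L .
\]

Differentiating the vectors $\EE(\cdot,u_r^2,u_r^3)$ and their analogues, and using \eqref{eq:E}, gives
\[
\|\nabla(J^*\EE)\|\le\|\PP_\Sigma J\|\,\|\nabla\EE\|+2\|\EE\|\,\|\nabla u\| .
\]
Each slice contains at most $d^2/K^2$ points of $\Sigma$. Summing over slices, we obtain
\[
\|\PP_\Sigma\llbracket x,u^2,u^3\rrbracket\|_F\le\Lambda_K(u^2,u^3)\|x\|_F,
\]
and likewise in the other modes. Hence $\M_3\|\PP_\Sigma J\|\lesssim K^{-1/2}+\beta$ by Lemma \ref{lem:est}(ii). Together with \eqref{eq:V}, \eqref{eq:E} and \eqref{eq:Espec}, this yields $[J^*\EE]_{s+8}\lesssim(K^{-1/2}+\beta)L$.
\end{proof}

We now iterate. The triple $w=J^*\G/\sqrt{3d}$ is admissible, and
\[
\sqrt d\,\|\nabla w\|\lesssim\|J\|+\|\G\|\,\|\nabla u\|,\qquad \|J\|\le\sum_{k<l}\|u^k\odot u^l\| .
\]
Thus $[w]_3\lesssim1$. The starting point
\[
h^{(0)}=u-tJ^*\G=u-t_0w
\]
is therefore admissible, and $[h^{(0)}]_3\le L_0$ for an absolute constant $L_0$ independent of $t_0\le1$.

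Let $\eta\le e^{-1}$ be a small constant. Take $K$ large and $\beta$ small enough that both bounds in the second line of Lemma \ref{lem:step}, including their constants, are at most $\eta L$. Applying the lemma $n$ times, with $L=\eta^jL_0$ at step $j$, produces
\[
\V_j=J\Pi h^{(j)},\qquad \F_j,\qquad h^{(j+1)}=h^{(j)}-J^*\F_j\qquad(0\le j<n),
\]
with $[h^{(j)}]_{3+8j}\le\eta^jL_0$ for $j\le n$. By Lemma \ref{lem:est}(i), $\M_{8n+4}\|h^{(n)}\|\lesssim\sqrt R\,\eta^n\le\sqrt R\,d^{-3}$.

No moment index has exceeded $8n+4$, and $\M_{8n+4}=\E_p$. We sum the geometric series by Minkowski's inequality and apply Markov's inequality. With probability at least $1-Cd^{-10}$,
\begin{equation}\label{eq:event}
\begin{gathered}
\|\V_0-\F_0\|+\sum_{1\le j<n}\|\F_j\|\lesssim\eta,\qquad
\sum_{j<n}\|\F_j\|_{\max}\lesssim K\sqrt{R_*}\,d^{-3/2},\\
\|h^{(n)}\|\lesssim\sqrt R\,d^{-3},\qquad \|O\|\le\tfrac12,\qquad \|J\Pi w\|\lesssim1,\qquad\|\G\|\lesssim\sqrt d .
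\end{gathered}
\end{equation}
The last three bounds use \eqref{eq:O}, Lemma \ref{lem:step} applied to $w$, and (G3).

We work on this event. By \eqref{eq:gram}, $I+O\Pi$ maps $\mathbb H_0$ to itself, and its inverse there has norm at most $2$. Also $\|J\|^2\le3+\|O\|\le4$. Hence
\[
\F_n=J\Pi(I+O\Pi)^{-1}h^{(n)}
\]
satisfies $J^*\F_n=h^{(n)}$ and $\|\F_n\|_F\lesssim\sqrt R\,d^{-3}$. We set
\[
\Y=t\G+\sum_{j=0}^n\F_j .
\]

\paragraph{Proof of \eqref{conds}(a).}
The sum telescopes, giving $J^*\Y=tJ^*\G+h^{(0)}=u$.

\paragraph{Proof of \eqref{conds}(b).}
Since $\V_0=\W_0-t_0J\Pi w$,
\[
\Y-\W_0=t\G-t_0J\Pi w+(\F_0-\V_0)+\sum_{j=1}^n\F_j .
\]
By \eqref{eq:event}, $\|\Y-\W_0\|\le C(t_0+\eta+d^{-2})$, where $C$ does not depend on $t_0$, $\eta$ or $K$. We fix $t_0$ and $\eta$ so that this is at most $1/25$ for large $d$. This also fixes $K$ and $\lambda_0$.

\paragraph{Proof of \eqref{conds}(c).}
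By \eqref{eq:event} and \eqref{eq:main},
\[
\|\Y-t\G\|_{\max}\le CK\sqrt{R_*}\,d^{-3/2}\le CK\sqrt{\theta_0}\,\epsilon\,d^{-1/2}.
\]
Since $\lambda\ge\lambda_0/\sqrt{3d}$, this is at most $\lambda\epsilon/2$ when $\theta_0$, which we choose last, is small enough.

\subsection{Bounding the Spectral Norm of $\Y$}\label{sec:spec}

It remains to show that $\Y$ is a subgradient. As in \cite{LPST}, we treat rank-one tensors near a component separately from those far from every component.

\begin{lemma}\label{lem:spec}
If $\beta$ is below a small absolute constant, then with probability at least $1-Cd^{-10}$ every $\Y$ satisfying \eqref{conds}(a) and (b) belongs to $\partial\|\X\|_*$.
\end{lemma}

\begin{proof}
Fill the last four slots of $\B$ with $u^3,u^1,u^2,u^3$. The resulting bilinear form is block diagonal, with blocks $(\W_0-\A_r)(\cdot,\cdot,u_r^3)$. By Lemma \ref{lem:est}(iv), with the stated probability,
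\begin{equation}\label{eq:near}
\max_r\|(\W_0-\A_r)(\cdot,\cdot,u_r^3)\|\le0.04,
\end{equation}
and the same holds in the other two modes. We claim that, with the stated probability, also
\begin{equation}\label{eq:far}
\|\W_0(x,\cdot,\cdot)\|\le\max_r|\ip{u_r^1}{x}|+0.04\qquad\text{for all unit vectors }x .
\end{equation}

Standard bounds for random unit vectors show that, with probability at least $1-Cd^{-10}$, we have $\|u^1\|\lesssim1+\sqrt{R/d}$ and $|\ip{u_r^k}{u_{r'}^k}|\lesssim\sqrt{\log d/d}$ for all $k$ and $r\ne r'$. By Gershgorin's theorem, every submatrix of $u^k$ with at most $3d^{1/4}$ columns then has norm at most $1+o(1)$.

Let $x$ lie in a fixed $0.01$-net of the sphere of size $e^{Cd}$. Put $a_r=\ip{u_r^1}{x}$, so that $\W_0(x,\cdot,\cdot)=\sum_ra_r\,u_r^2\otimes u_r^3$. The submatrix bound for $u^1$ shows that at most $2d^{1/4}$ indices have $|a_r|>d^{-1/8}$. By the submatrix bounds for $u^2$ and $u^3$, these indices contribute a matrix of norm at most $(1+o(1))\max_r|a_r|$.

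For the other indices, condition on $u^1$ only and fix unit vectors $y,z$. The variables $\ip{u_r^2}{y}\ip{u_r^3}{z}$ are independent and centered, with subexponential norm at most $C/d$. By Bernstein's inequality, for $b>0$ their weighted sum exceeds
\[
\frac Cd\big(\|u^1\|\sqrt b+d^{-1/8}b\big)
\]
with probability at most $2e^{-b}$. Take $b$ to be a large multiple of $d$, and take a union bound over the net for $x$ and over $1/4$-nets for $y$ and $z$. With probability at least $1-e^{-d}$, these indices contribute a matrix of norm at most $C\beta$ for every $x$ in the net.

Thus \eqref{eq:far} holds on the net with $0.01$ in place of $0.04$. It follows that $\|\W_0\|\le1.01/0.99$. Moving from a net point to a general $x$ costs at most $0.01(1+\|\W_0\|)<0.03$, which proves \eqref{eq:far}.

Now let $\Y$ satisfy (a) and (b). By \eqref{eq:far}, $\|\Y\|\le1.08$. Take unit vectors $x^1,x^2,x^3$. If $|\ip{u_r^1}{x^1}|\le0.9$ for all $r$, then $\Y(x^1,x^2,x^3)\le0.98$.

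Otherwise choose $r$ with $|\ip{u_r^1}{x^1}|>0.9$. Write $x^k=\kappa_ku_r^k+\sigma_kv^k$, where $v^k\perp u_r^k$ is a unit vector and $\sigma_k\ge0$. Then $\sigma_1\le0.44$. Put $\sigma^2=\sigma_1^2+\sigma_2^2+\sigma_3^2$, and expand $\Y(x^1,x^2,x^3)$ by multilinearity. By (a), the term with no $v^k$ equals $\kappa_1\kappa_2\kappa_3\le(1-\sigma^2/3)^{3/2}$, and the terms with exactly one $v^k$ vanish. By \eqref{eq:near} and (b), the terms with two sum to at most $0.08\sum_{k<l}\sigma_k\sigma_l\le0.08\sigma^2$. The last term is at most $1.08\,\sigma_1\sigma_2\sigma_3\le0.24\sigma^2$. Altogether,
\[
\Y(x^1,x^2,x^3)\le1-\sigma^2/3+0.32\sigma^2\le1 .
\]
So $\|\Y\|\le1$. Finally, (a) gives $\ip{\Y}{\X}=\sum_r\gamma_r\ge\|\X\|_*$, and hence $\Y\in\partial\|\X\|_*$.
\end{proof}

The certificate required by Lemma \ref{lem:cert} therefore exists with probability at least $1-Cd^{-10}$ over $(u,\G)$. Applying that lemma conditionally on $u$, and averaging over $u$, proves Theorem \ref{main}.\qed

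\section{Proof of Theorem \ref{converse}}\label{sec:converse}

We may assume that $d$ is large. If $(\X,\S)$ minimizes \eqref{RPCA} for some $\lambda>0$, the optimality conditions give a tensor $\Y$ with
\begin{equation}\label{eq:kkt}
\Y\in\partial\|\X\|_*,\qquad\PP_\Omega\Y=\lambda\sgn(\S),\qquad\|\Y\|_{\max}\le\lambda .
\end{equation}

\paragraph{The case $R\le2d^2$.}
Taking $\theta_1\ge8$, we have $\epsilon\le1/2$ and so $\rho\ge1/4$. Some fiber contains at least $d/4$ points of $\Omega$, and every fiber of $\Y$ has norm at most $\|\Y\|\le1$. Hence \eqref{eq:kkt} forces $\lambda\le2/\sqrt d$.

In model (A), take $\S=-\PP_\Omega\X$, which has support $\Omega$ almost surely. In model (B), take any allowed $\S$. By \eqref{eq:kkt},
\[
\|\X\|_*=\ip{\Y}{\X}\le\lambda T,\qquad T=\sum_{i\notin\Omega}|\X_i|+\ip{\sgn(\S)}{\X}.
\]
Given $\X$, the mean of $T$ is $\epsilon\|\X\|_{\nsum}\le\epsilon d^{3/2}\|\X\|_F$. The indicators of $\Omega$ are negatively correlated. So the variance of $T$ is at most $4\rho(1-\rho)\|\X\|_F^2$ in (A), and at most $\rho(2-\rho)\|\X\|_F^2$ in (B). Both are at most $\|\X\|_F^2$. By Chebyshev's inequality, $T\le(\epsilon d^{3/2}+d^{1/4})\|\X\|_F$ with probability at least $1-d^{-1/2}$.

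Since $\X=J\Pi u$, Lemma \ref{lem:step} gives $\|\X\|\lesssim1$ with probability at least $1-d^{-10}$. The variable $\|\X\|_F^2$ has mean $R$ and variance $2R(R-1)/d^3$, so it is at least $R/2$ with probability at least $1-8d^{-3}$. None of these events depends on $\lambda$. On their intersection, \eqref{eq:kkt} and the inequality $\|\X\|_F^2\le\|\X\|\,\|\X\|_*$ imply
\[
\sqrt R\le C(\epsilon d+d^{-1/4}).
\]
As $R\ge1$ and $d$ is large, this contradicts $R\ge\theta_1\epsilon^2d^2$ for large $\theta_1$.

\paragraph{The case $R>2d^2$.}
The map $u\mapsto\X$ is real analytic on a connected product of spheres. Consider a point whose terms include $e_1\otimes e_j\otimes e_k$ and $e_2\otimes e_j\otimes e_k$ for every $(j,k)$. Varying the first factors shows that the derivative is surjective there. It is therefore surjective almost everywhere, and $\X$ has a density.

A norm is differentiable almost everywhere, so almost surely $\partial\|\X\|_*$ consists of a single tensor $\Y$. Now \eqref{eq:kkt} forces $\sgn(\S)=\sgn(\Y)$ on $\Omega$, whatever the value of $\lambda$. In model (A), choose $\S$ to violate this. In model (B), it holds with probability at most $2^{-m}$.\qed

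\section{Conclusion}

For random factors, tensor RPCA with the atomic norm recovers a number of rank-one terms of order $\epsilon^2d^2$, and this order is optimal once $\epsilon\ge C\log^2d/d$. At a fixed error rate, the recovered tensor may have a number of parameters proportional to its number of entries. This supports the observation in \cite{DBB} that recovery continues well past full Tucker-rank.

We have not identified the constant in the threshold, and we do not know whether the additive term $\log^4d$ can be lowered. Our guarantee above the side length is for cubic tensors of order three with random factors. Other shapes, higher orders, and deterministic conditions on the factors are natural next questions.

\appendix

\section{From Bernoulli to Uniform Supports}\label{app:unif}

Keep $\lambda$, $\epsilon$ and $\nu$ fixed, and let $\pi(k)$ be the probability that \eqref{eq:ell} fails when $\Omega$ is uniform of cardinality $k$. For fixed signs $\varepsilon_i$, removing a point from $\Omega$ cannot decrease $\ell(\Delta)$. Hence $\pi$ is nondecreasing. In the Bernoulli model, $|\Omega|$ is binomial with integer mean $m$, so $m$ is a median. The failure probability in that model is therefore at least $\pi(m)/2$.

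\section{Gaussian Estimates for Lemma \ref{lem:est}}\label{app:gauss}

Let $\bA,\bB,\bC,\bA',\bB',\bC'$ be independent $d\times R$ matrices of independent $N(0,1/d)$ entries, with columns $a_r,b_r,c_r$, and so on. Recall that $R\le2d^2$ and that $q$ has order $\log^2d$. A maximum over polynomially many variables thus changes $\E_q$ by at most a constant factor. We begin with two lemmas.

The first splits a vector by the sizes of its coordinates, as in Rudelson's study of row products \cite{Rud}. A martingale lets us pay for the mean only once, rather than once for each scale.

\begin{lemma}\label{lem:chevet}
Let $|\cdot|\le\|\cdot\|_F$ be a seminorm on $\R^{d\times d}$, and let $Z(y)=\sum_ry_rb_rc_r^\top$. Then
\[
\E_q\sup_{\|y\|\le1}|Z(y)|\lesssim\sup_{\|y\|\le1}\E|Z(y)|+\beta .
\]
\end{lemma}

\begin{proof}
Order the coordinates of $y$ by decreasing magnitude. For $0\le j\le\log_2R$, let $I_j$ hold the coordinates in positions $2^j,\dots,\min(2^{j+1}-1,R)$. Let $v_j$ be the largest magnitude on $I_j$, rounded up to a multiple of $R^{-1/2}$. Then
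\[
v_j\le2\cdot2^{-j/2},\qquad\Big(\sum_j|I_j|v_j^2\Big)^{1/2}\le\sqrt3+1\le3 .
\]
The vector $y$ is a convex combination of vectors $y'=\sum_jv_j\sigma_j$, where $\sigma_j$ has entries $\pm1$ on $I_j$ and zero elsewhere. So it suffices to take the supremum over all such $y'$. There are at most $e^{C\log^2d}$ possible profiles $(v_j)_j$.

Fix $y'$. The matrices $Z_j=v_jZ(\sigma_j)$ are independent. Revealing them in order gives
\[
|Z(y')|=\E|Z(y')|+\sum_jX_j,
\]
where the $X_j$ are the martingale differences. The law of $\sum_{l>j}Z_l$ depends only on the profile. Hence the random variable $X_j$ is determined by the profile and by $\sigma_0,\dots,\sigma_j$. Put $k=2^j$. As $y'$ varies, there are at most
\[
e^{C\log^2d}\prod_{l\le j}(2eR/2^l)^{2^l}\le e^{p_j}
\]
distinct variables $X_j$, where $p_j=C(k\log(eR/k)+q)\ge\max(k,q)$.

Given $Z_0,\dots,Z_{j-1}$, the variable $X_j$ is a centered $1$-Lipschitz function of $Z_j$. Its gradient in the underlying standard Gaussians has norm at most $v_jd^{-1/2}(\|\bB_{I_j}\|+\|\bC_{I_j}\|)$. By (G1) and (G3),
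\[
\E_q\max_{y'}|X_j|\le e\max_{y'}\E_{p_j}|X_j|
\lesssim\sqrt{\frac{p_j}{kd}}\Big(1+\sqrt{\frac{p_j}{d}}\Big)
=\sqrt{\frac{p_j}{kd}}+\frac{p_j}{d\sqrt k}.
\]
Summed over dyadic $k\le R$, the first terms give $O(d^{-1/2}\log^{3/2}d)$ and the second give $O((\sqrt R+q)/d)$. Both are $O(\beta)$.
\end{proof}

The second lemma compares moments with those of a scalar Wishart matrix, in the manner of \cite{BvH,HT}.

\begin{lemma}\label{lem:wishart}
For fixed positive semidefinite $R\times R$ matrices $Q_1,\dots,Q_R$,
\[
\E_q\Big\|\sum_rb_rb_r^\top\otimes Q_r\Big\|\lesssim\max_r\|Q_r\|+\frac1d\Big\|\sum_rQ_r\Big\| .
\]
\end{lemma}

\begin{proof}
Normalize so that $\max_r\|Q_r\|=1$, and let $k=\lceil\|\sum_rQ_r\|\rceil$. For a partition $P$ of $\{1,\dots,q\}$, let $Q_P$ be the sum of $Q_{r_1}\cdots Q_{r_q}$ over all index sequences that are constant on each block. Different blocks may share a value. We claim that $\|Q_P\|\le k^{|P|}$.

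Give each block with at least two elements its own auxiliary space, with basis $e_0,\dots,e_R$. At the first, intermediate, and last positions of the block, place respectively
\[
\sum_rQ_r\otimes e_0e_r^\top,\qquad\sum_rQ_r\otimes e_re_r^\top,\qquad\sum_rQ_r\otimes e_re_0^\top,
\]
acting as the identity on the other auxiliary spaces. Since $Q_r^2\preceq Q_r$, these operators have norms at most $\sqrt k$, $1$ and $\sqrt k$. At a singleton block, place $\sum_rQ_r$, which has norm at most $k$. The product of all $q$ operators, compressed to $e_0$ in each auxiliary space, is $Q_P$. This proves the claim.

By Wick's formula,
\[
\E\tr\Big(\sum_rb_rb_r^\top\otimes Q_r\Big)^q=\sum_\pi w_\pi\tr Q_{P(\pi)}\le R\sum_\pi w_\pi k^{|P(\pi)|}.
\]
Here $\pi$ runs over pairings of the $2q$ Gaussian factors, $P(\pi)$ is the partition that $\pi$ generates, and $w_\pi\ge0$ depends only on $\pi$ and $d$. The same formula identifies the last sum as $\E\tr(GG^\top)^q$, where $G$ is $d\times k$ with independent $N(0,1/d)$ entries. By (G3), this is at most $d\,(C(1+k/d))^q$. Take $q$th roots.
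\end{proof}

\paragraph{Proof of (i).}
Both bounds follow from (G3).

\paragraph{Proof of (ii).}
For unit $y$ we have $\E\|Z(y)\|_F^2=1$, so Lemma \ref{lem:chevet} gives $\E_q\|\bB\odot\bC\|\lesssim1$. Next, let $|Z|$ be the largest Euclidean norm of a set of at most $d^2/K^2$ entries of $Z$. Each entry of $Z(y)$ has fourth moment at most $9/d^4$. By H\"older's inequality,
\[
\E|Z(y)|\le(d^2/K^2)^{1/4}(9/d^2)^{1/4}=\sqrt{3/K}.
\]
Lemma \ref{lem:chevet} now gives $\E_q\Lambda_K(\bB,\bC)\lesssim K^{-1/2}+\beta$.

\paragraph{Proof of (iii).}
A mode-one fiber of $\llbracket\bA,\bB,\bC\rrbracket$ has the form $\bA\diag(b)c$, where $b,c\in\R^R$ are rows of $\bB$ and $\bC$. Apply (G3) to $\bA$ and then to $c$:
\[
\E_q\|\bA\diag(b)c\|\lesssim\E_q\|\diag(b)c\|
\lesssim\frac{\E_q\|b\|+\sqrt q\,\E_q\|b\|_{\max}}{\sqrt d}\lesssim\frac{\sqrt R+q}{d}\lesssim\frac{\sqrt{R_*}}{d}.
\]
The other modes are the same, and there are $3d^2$ fibers in all.

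\paragraph{Proof of (iv).}
We first restore the terms $r=r'$ to $\B$. They form a block diagonal bilinear form. At least one mode has both of its slots filled, so each block contains an inner product of two independent Gaussian columns. The norm of this form therefore has $\E_q$ at most $C\sqrt{q/d}\lesssim\beta$.

It remains to bound the full sum over $r$ and $r'$. Put $M_r=\bA'\diag(\bC'^\top c_r)$. By (G3),
\begin{equation}\label{eq:Mr}
\E_q\max_r\|M_r\|\lesssim\E_q\|\bC'^\top c_1\|_{\max}+d^{-1/2}\E_q\|\bC'^\top c_1\|
\lesssim\sqrt{q/d}+\sqrt{R+q}/d\lesssim\beta .
\end{equation}
Up to symmetry, the two free slots can be placed in three ways.

\emph{Same side.} With $x$ and $y$ free, the form is $\sum_rx_r^\top M_r\bB'^\top y_r$. Its norm is $\max_r\|M_r\bB'^\top\|$. Since $\|M_r\|_F\le\sqrt d\,\|M_r\|$, applying (G3) to $\bB'$ reduces the bound to \eqref{eq:Mr}.

\emph{Opposite sides, same mode.} With $x$ and $x'$ free, the norm is $\|Q^\top(\bB\odot\bC)\|$, where $Q=\bB'\odot\bC'$. Condition on $Q$, regard $d\times d$ matrices as vectors, and use the seminorm $|Z|=\|Q^\top Z\|/\|Q\|$. For unit $y$, the vector $Z(y)$ has covariance $I/d^2$. Thus
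\[
\E|Z(y)|\le\frac{\|Q\|_F}{d\,\|Q\|}\le\frac{\sqrt R}{d}.
\]
Lemma \ref{lem:chevet} and part (ii) give $\E_q\|Q^\top(\bB\odot\bC)\|\lesssim\beta\,\E_q\|Q\|\lesssim\beta$.

\emph{Opposite sides, different modes.} With $x$ and $y'$ free, the form is $\sum_rx_r^\top M_r\,y'^\top b_r$. Its squared norm is $\|\sum_rb_rb_r^\top\otimes M_r^\top M_r\|$. The matrices $M_r$ are independent of $\bB$, and
\[
\sum_rM_r^\top M_r=(\bA'\odot\bC')^\top(I\otimes\bC\bC^\top)(\bA'\odot\bC').
\]
By Lemma \ref{lem:wishart}, the norm of the form has $\E_q$ at most a constant times
\[
\E_q\max_r\|M_r\|+d^{-1/2}\,\E_q\|\bC\|\;\E_q\|\bA'\odot\bC'\|
\lesssim\beta+d^{-1/2}\big(1+\sqrt{R/d}\big)\lesssim\beta .
\]
This completes the proof of Lemma \ref{lem:est}.\qed

\end{document}
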